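# FedPoll: Optimal Overlapped Federated Learning for Every Staleness Ceiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In overlapped federated learning (FL), devices keep computing after their upload starts, until they reach a staleness ceiling $U$. The convergence theorem for FedEx treats only $U=K$, where $K$ is the number of classical local iterations, and shows no gain from overlapping. We determine the round complexity of smooth nonconvex FL for every $U$, without assuming bounded gradients or similar data. Suppose that $P$ of $N$ devices communicate per round and each device can compute $S$ overlapping gradients per round. The optimal leading term after $R$ rounds is then proportional to $((PK+\min\{PU,NS\})R)^{-1/2}$, which improves on the usual $(PKR)^{-1/2}$. Our protocol, FedPoll, attains this rate. When the server schedules the participants, we match its full round complexity up to constants with a lower bound for all randomized protocols. We also show that independent sampling of participants can be polynomially slower than scheduling. For arbitrary device speeds and participation probabilities, our bounds match up to logarithmic factors.

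## I. Introduction

A wireless server can talk to only a few mobile devices at a time, so most devices spend most of their time waiting. Overlapping methods such as DGA [2] and FedEx [1] put this time to use. The extra gradients are computed from an aging model, however, and it is unclear how many of them are useful.

Geng et al. [1] introduce a staleness ceiling and combine it with participant selection. They study ceilings above $K$ experimentally, but their theorem covers only the ceiling $K$. We ask how much any ceiling can accelerate training and how the answer depends on participant selection. Our contributions are as follows.

- We give a convergence bound for every ceiling (Theorem 1). It removes the gradient bound in [1] and improves the known partial-participation rate already at $U=K$. For large $U$ it gives linear speedup in all $N$ devices with only $P$ uploads per round.
- We prove matching lower bounds (Theorem 2). Finding an $\varepsilon$-stationary point has an intermediate $\varepsilon^{-3}$ regime under scheduling and an $\varepsilon^{-8/3}$ regime, with a larger coefficient, under sampling.
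- We characterize the complexity, up to logarithms, for all device speeds and participation probabilities (Theorem 3).

## II. Background and Motivations

### A. FL with a Staleness Ceiling

There are $N\ge2$ devices. The objective is $F=\frac1N\sum_nF_n$ on $\mathbb R^d$, with $F(0)-\inf F\le\Delta$.

**Assumption 1.** Each $\nabla F_n$ is $L$-Lipschitz.

**Assumption 2.** A *call* by device $n$ at $w$ returns an unbiased estimate of $\nabla F_n(w)$ with variance at most $\delta^2$, using fresh randomness.

In each round, the selected devices first download a message. Each then makes at most $K\ge2$ *classical* calls and uploads a message. After that, device $n$ may make *overlapping* calls until it is next selected. It makes at most $S_n\ge1$ of them per round, starting with the current round, and at most $U\in\{0,1,\dots,\infty\}$ in total. A gap of $a$ rounds between selections thus allows $\min\{U,aS_n\}$ overlapping calls. Unselected devices do not communicate. Unlike in FedEx, they may continue computing up to the ceiling.

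We consider two selection models.

- **Scheduled:** the server chooses at most $P\le N$ devices by any adaptive rule.
- **Sampled:** device $n$ is selected with known probability $q_n>0$, independently across devices and rounds, and $P=\sum_nq_n$.

A system is *symmetric* if $S_n=S$ and, when sampled, $q_n=P/N$. The losses may still differ arbitrarily.

Protocols may use shared randomness, arbitrary messages and arbitrary query points. Let $R^*$ be the least number of rounds in which, in every dimension, some protocol outputs $\hat w$ with $\|\nabla F(\hat w)\|\le\varepsilon$ with probability at least $1/2$ on every instance. Write
$$J=L\Delta/\varepsilon^2,\qquad m=\delta^2/\varepsilon^2,\qquad \lambda=\log_2(2N).$$
All implied constants are universal.

### B. Deficiencies of the FedEx Bound

Assuming also that stochastic gradients have second moment at most $G^2$, Theorem 1 of [1] states
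$$\frac1R\sum_{r=1}^R\mathbb E\|\nabla F(w^r)\|^2\le\frac{2N\Delta}{\eta PKR}+\frac{L\eta\delta^2}{P}+\frac{4N^2L^2G^2\eta^2K^2}{P^2}$$
for $\eta<N/(PKL)$. At the best $\eta$, the right side has order
$$\frac{L\Delta}R+\sqrt{\frac NP\cdot\frac{L\Delta\delta^2}{PKR}}+\Big(\frac NP\Big)^{4/3}\Big(\frac{L\Delta G}R\Big)^{2/3}.\tag{1}$$
This bound involves neither the device speeds nor the individual $q_n$. It cannot hold for all $q$, because the loss of a device that is almost never selected remains unknown. We compare with (1), as stated, at $q_n=P/N$.

### C. Limitations of SOTA Rates

The best partial-participation rate we know under Assumptions 1–2 is that of SCAFFOLD-M [4], which refines SCAFFOLD [3]:
$$\Big(1+\frac{N^{2/3}}P\Big)\frac{L\Delta}R+\sqrt{\frac{L\Delta\delta^2}{PKR}}.\tag{2}$$
The same paper obtains $\sqrt N$ in place of $N^{2/3}$ when every sample loss is smooth. The last term of (2) is optimal for methods that make $O(PKR)$ calls [11]. With $P$ and $K$ fixed, it can be improved only through overlapping calls.

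## III. FedPoll Design

### A. FedPoll Overview

Consider a symmetric system. For $h>0$, put $\bar h=\min\{h,N/P\}$ and define the *capacity*
$$C(h)=Ph\big(K+\pi(h)\min\{U,S\bar h\}\big),\qquad 
\pi(h)=\begin{cases}1&\text{scheduled},\\ P\bar h/N&\text{sampled}.\end{cases}$$
Up to constants, this is the number of gradients at a new point that can reach the server within $h$ rounds. The factor $\pi(h)$ is the chance that a device is selected again in time to deliver its overlapping work. The function $C$ is continuous, and $C(h)/h$ is nondecreasing. Set
$$B(m)=\min\{h\ge1:C(h)\ge m\}.$$

FedPoll performs gradient descent at the server. It tracks $\nabla F$ with frequent short polls of a few devices and rare polls of all devices.

### B. Polling with a Staleness Ceiling

A poll of length $h\ge1$ estimates $\nabla F(x)-\nabla F(y)$. Let
$$\tau=\lceil\bar h\rceil,\qquad \nu=\lceil h/\tau\rceil,\qquad c=K+\lfloor\min\{U,\tau S\}/2\rfloor.$$
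A *report of size $c$* is the mean of $c$ calls at $x$ minus the mean of $c$ calls at $y$. Two selections at least $\tau$ rounds apart suffice to deliver it. The device stores $O(1)$ vectors, whatever the ceiling.

**Scheduled poll.** Run $\nu$ independent passes of $2\tau$ rounds. In each pass, draw $\min\{N,P\tau\}$ devices uniformly without replacement and split them into at most $\tau$ groups of size at most $P$. Group $i$ receives $(x,y)$ in round $i$ and reports in round $\tau+i$. Average all reports.

**Sampled poll.** Run $\nu$ passes of $3\tau$ rounds. Let $a=1-(1-P/N)^\tau$. There are two modes.

- *Short:* each device selected in the first third of the pass immediately delivers one report of size $\lfloor K/2\rfloor$. This has probability $\rho=a$.
- *Long:* each such device starts a report of size $c$ and delivers it if selected in the last third. Delivery has probability $\rho=a^2$.

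Use the mode with the larger product of $\rho$ and report size. Return the sum of all reports divided by $\nu N\rho$.

**Census.** A census has length $h\ge N/P$ and weights all devices equally. Under scheduling, the poll above already does this. Under sampling, repeat long passes until every device has delivered $\nu$ reports, and average the first $\nu$ reports of each device. Omitting the calls at $y$ gives an estimate of $\nabla F(x)$.

### C. Nested Corrections

Fix $b\ge1$. For each level $j\ge0$, let
$$n_j=\begin{cases}N^{1/4}2^{3j/2}&\text{scheduled},\\2^j\sqrt{\lambda N}&\text{sampled},\end{cases}
\qquad h_j=\max\Big\{2^{j/2}b,\frac{\min\{n_j,N\}}P\Big\}.$$
Level $j$ compares points that are $2^j$ steps apart. It uses a poll of length $h_j$ if $n_j<N$, and a census of that length otherwise. The nesting follows SNVRG [9]. Appendix A lists the procedure.

## IV. Results and Analysis

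### A. Advantages in FL Training Acceleration

**Theorem 1.** *In a symmetric system under Assumptions 1–2, FedPoll with step size $\gamma=1/(3L)$ satisfies, for every $b\ge1$ and $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{6L\Delta}T+\frac{250\,\delta^2}{C(b)}.$$
*Under scheduling it uses $O\big(N/P+T(b+\sqrt N/P)\big)$ rounds. Under sampling it uses $O\big(\lambda N/P+T(b+\lambda^{3/2}\sqrt N/P)\big)$ rounds in expectation.*

**Theorem 2.** *There is a universal $J_0$ such that, for $J\ge J_0$, every symmetric system in either model has*
$$R^*=\Omega\Big(\frac NP+J\Big(\frac{\sqrt N}P+B(m)\Big)\Big).\tag{3}$$

Take $b=2000B(m)$ and $T=\lceil48J\rceil$, output a uniformly random iterate, and stop at four times the bound on the expected duration. By Markov's inequality this succeeds with probability at least $1/2$. Hence (3) is tight up to constants under scheduling. Under sampling, the term $JB(m)$ is attained up to constants and the other two up to logarithms.

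### B. Impacts of the Ceiling and of Participant Selection

The quantity $C(h)-PhK$ equals $\min\{PhU,NhS,Ph^2S\}$ under scheduling and $\min\{PhU,NhS,P^2h^2U/N,P^2h^3S/N\}$ under sampling. Inverting gives
$$B_{\rm sched}\asymp1+\min\Big\{\frac m{PK},\ \frac m{PU}+\frac m{NS}+\sqrt{\frac m{PS}}\Big\},$$
$$B_{\rm samp}\asymp1+\min\Big\{\frac m{PK},\ \frac m{PU}+\frac m{NS}+\sqrt{\frac{Nm}{P^2U}}+\Big(\frac{Nm}{P^2S}\Big)^{1/3}\Big\}.$$
The second entries are infinite when $U=0$.

Under scheduling, once $R$ exceeds a constant multiple of $N/P$, Theorem 1 therefore gives an output with $\mathbb E\|\nabla F(\hat w)\|^2$ at most a constant times
$$\Big(1+\frac{\sqrt N}P\Big)\frac{L\Delta}R+\min\Bigg\{\sqrt{\frac{L\Delta\delta^2}{PKR}},\ \sqrt{\frac{L\Delta\delta^2}{\min\{PU,NS\}R}}+\Big(\frac{L\Delta\delta}{\sqrt{PS}\,R}\Big)^{2/3}\Bigg\}.\tag{4}$$
For target errors above $2L\Delta$, the initial point suffices. We draw four consequences.

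1. Within the computing budget of FedEx, (4) removes $G$ and improves the noise term of (1) by $\sqrt{N/P}$. It also replaces $N^{2/3}$ in (2) by $\sqrt N$.
2. For $S=K$ and $U\ge NK/P$, the leading term is $\sqrt{L\Delta\delta^2/(NKR)}$. This improves on (1) by $N/P$ and on (2) by $\sqrt{N/P}$, using more computation during otherwise idle time.
3. Under scheduling, raising $U$ beyond $\min\{NS/P,\sqrt{mS/P}\}$ gains at most a constant factor.
4. Selection matters polynomially. Let $P=\sqrt N$, $K=S=2$, $m=N$ and $J\ge N$, with $N$ large. Then $R^*/J$ has order $N^{1/2}$ when $U=K$. When $U=\infty$, it has order $N^{1/3}$ under sampling and $N^{1/4}$ under scheduling.

### C. Impacts of System Heterogeneity

Now let $S_n$ and $q_n$ be arbitrary. For a nonempty set $A$ of $k$ devices, let $S_A=\max_{n\in A}S_n$ and $m_A=(k/N)^2m$, and define:

| | $P_A$ | $D$ | $\Lambda$ |
|---|---|---|---|
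| Scheduled | $\min\{P,k\}$ | $N/P$ | $\lambda$ |
| Sampled | $k\max_{n\in A}q_n$ | $1/q_{\min}$ | $\lambda\log_2(2/q_{\min})$ |

Let $C_A$ be the capacity with $(N,P,S)$ replaced by $(k,P_A,S_A)$, and let $B_A=\min\{h\ge1:C_A(h)\ge m_A\}$.

**Theorem 3.** *For $J\ge J_0$, in either model, $\Omega(\Phi)\le R^*\le O(\Lambda^4\Phi)$, where*
$$\Phi=D+\max_{A\ne\emptyset}\Big(1+\frac{|A|}NJ\Big)\Big(\frac{\sqrt{|A|}}{P_A}+B_A\Big).$$

Thus a set of $k$ stragglers affects only a fraction $k/N$ of the steps, and its noise variance is discounted by $(k/N)^2$.

## V. Conclusion

A ceiling above $K$ provably accelerates FL, and the capacity $C$ determines by how much. FedPoll obtains this gain by evaluating gradients at points supplied by the server, so our upper bounds do not describe the FedEx update rule itself. The lower bounds are high-dimensional. Their instances have bounded gradients, but we do not claim optimality for a prescribed small $G$. The logarithmic gaps under sampling and in Theorem 3 remain open.

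## Appendix A. FedPoll Algorithm

The *tracker* receives points $x_0,x_1,\dots$ one at a time.

1. Obtain $v_0$ from a census at $x_0$ of length $\max\{b,N/P\}$.
2. For $t\ge1$, let $j(t)$ be the largest $j$ with $2^j\mid t$, and put $t'=t-2^{j(t)}$.
3. Estimate $\nabla F(x_t)-\nabla F(x_{t'})$ at level $j(t)$. Add the result to $v_{t'}$ to obtain $v_t$.

FedPoll runs the tracker with $x_t=w_t$, where $w_0=0$ and $w_{t+1}=w_t-\gamma v_t$.

## Appendix B. Theoretical Analysis

### A. Preliminaries

The two lemmas below concern symmetric systems and also hold for $N=1$.

**Lemma 1.** *Conditionally on the past, a poll or census is unbiased and has variance at most*
$$\alpha L^2\|x-y\|^2+56\delta^2/C(h).$$
*Here $\alpha=1/(P\bar h)$ for a scheduled poll, $\alpha=4N/(P\bar h)^2$ for a sampled poll, and $\alpha=0$ for a census. Each takes $O(h)$ rounds, except that a sampled census takes $O(h+\lambda N/P)$ in expectation.*

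*Proof.* We have $\tau\nu\le3h$ and $\nu\ge h/(2\bar h)$. With $V=\min\{U,S\bar h\}$, we also have $c\ge(K+V)/2$. A report of size $c'$ has variance at most $2\delta^2/c'$, and its mean has norm at most $L\|x-y\|$.

A scheduled pass samples $k\ge P\bar h$ devices without replacement. The sampling variance is at most $L^2\|x-y\|^2/k$, and it vanishes when $k=N$. The noise contributes at most $2\delta^2/(\nu kc)\le8\delta^2/C(h)$.

In a sampled poll, deliveries are independent across devices and passes. The variance is therefore at most
$$\frac{L^2\|x-y\|^2+2\delta^2/c'}{\nu N\rho}.$$
Since $a\ge1-e^{-\pi(h)}\ge\pi(h)/2$, the stated $\alpha$ is valid. The product $\nu N\rho c'$ is at least $PhK/12$ in short mode and at least $Ph\pi(h)V/16$ in long mode. The larger of these is at least $C(h)/28$.

A sampled census has variance at most $2\delta^2/(\nu Nc)\le8\delta^2/C(h)$. Each device delivers in each pass with probability at least $(1-e^{-1})^2>1/3$. By Hoeffding's inequality, the census is unfinished after $l\ge6\nu$ passes with probability at most $Ne^{-l/18}$. It therefore uses $O(\nu+\lambda)$ passes in expectation. ∎

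**Lemma 2.** *If each $x_t$ is determined before its poll starts, then*
$$\sum_{t<T}\mathbb E\|v_t-\nabla F(x_t)\|^2\le4L^2\sum_{0<t<T}\mathbb E\|x_t-x_{t-1}\|^2+\frac{250\,T\delta^2}{C(b)}.$$
*The number of rounds is as stated in Theorem 1.*

*Proof.* Call $t,t',t'',\dots,0$ the ancestors of $t$. The error of $v_t$ is the sum of the poll errors at its ancestors. These are martingale differences, so their second moments add.

The positive ancestors have distinct levels, and $C(h_j)\ge2^{j/2}C(b)$. Hence the noise terms for each $t$ total at most
$$56\Big(1+\sum_j2^{-j/2}\Big)\frac{\delta^2}{C(b)}\le\frac{250\delta^2}{C(b)}.$$

An index $u$ of level $j$ is an ancestor of at most $2^j$ indices, and
$$\|x_u-x_{u'}\|^2\le2^j\sum_{u'<i\le u}\|x_i-x_{i-1}\|^2.$$
The intervals $(u',u]$ at one level are disjoint. So each $L^2\mathbb E\|x_i-x_{i-1}\|^2$ has total coefficient at most $\sum_j4^j\alpha_j$, where $\alpha_j$ is the value of $\alpha$ at level $j$.

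Only levels with $n_j<N$ contribute, and these have $P\bar h_j\ge n_j$. Under scheduling the sum is at most $\sum_{2^j<\sqrt N}2^{j/2}N^{-1/4}<4$. Under sampling it has at most $\lambda$ terms, each at most $4/\lambda$.

Level $j$ occurs at most $T2^{-j}$ times. The sum $\sum_j2^{-j}h_j$ is $O(b+\sqrt N/P)$ under scheduling and $O(b+\lambda^{3/2}\sqrt N/P)$ under sampling. Sampled censuses add an expected cost per step of order
$$\frac{\lambda N}P\sum_{n_j\ge N}2^{-j}\le\frac{2\lambda^{3/2}\sqrt N}P.$$
Adding the initial census completes the count. ∎

### B. Convergence Analysis of FedPoll

*Proof of Theorem 1.* Smoothness gives the descent inequality of [10]:
$$F(w_{t+1})\le F(w_t)-\frac\gamma2\|\nabla F(w_t)\|^2+\frac\gamma2\|v_t-\nabla F(w_t)\|^2-\frac\gamma2(1-\gamma L)\|v_t\|^2.\tag{5}$$
Sum over $t$, take expectations and apply Lemma 2. Since $\gamma L+4\gamma^2L^2=7/9<1$, the terms in $\|v_t\|^2$ can be dropped. Divide by $\gamma T/2$. ∎

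### C. Hard Instances

Fix smooth nondecreasing functions $\theta$ and $\omega$ such that:

- $\theta=0$ on $(-\infty,1/2]$ and $\theta=1$ on $[3/4,\infty)$;
- $\omega(t)=t$ for $|t|\le3/4$, $\omega'(t)=0$ for $|t|\ge1$, and $|\omega|\le1$.

Let $\chi(t)=\int_0^{-t}\theta\ge0$.

For $W\le N$, split the devices into $W$ classes of sizes $N_i\ge N/(2W)$. Put $c_{n,i}=(N/N_i)\mathbf 1\{n\in\text{class }i\}-1$, which averages to zero over $n$. For $z\in\mathbb R^{T\times W}$, with blocks $z_1,\dots,z_T$, define
$$a_j=\frac1W\sum_i\theta(z_{j,i}),\qquad \Gamma_1=1,\qquad\Gamma_{j+1}=\theta(a_j),$$
$$H_n(z)=\sum_{j,i}\Big[\chi(z_{j,i})-\Gamma_j\Big(1+\omega(z_{j,i})+c_{n,i}\sqrt W\,\omega\big(z_{j,i}/\sqrt W\big)\Big)\Big].$$
Their average $H$ is given by the same formula with $c_{n,i}=0$.

**Lemma 3.** *For a universal constant $\ell\ge1$:*

*(a) $H(0)-\inf H\le2WT$. Each $\nabla H_n$ is bounded and $\ell\sqrt W$-Lipschitz.*

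*(b) $\langle z,\nabla H(z)\rangle$ is bounded below. If $a_T<3/4$, then $\|\nabla H(z)\|^2\ge W/4$.*

*(c) If $|z_{j,i}|\le1/2$, then $\partial_{j,i}H_n=-\Gamma_j(1+c_{n,i})$. This is nonzero only if $n$ is in class $i$ and, for $j\ge2$, more than $W/2$ entries of $z_{j-1}$ exceed $1/2$.*

*Proof.* (a) We have $H(0)\le0$ and $H\ge-2WT$. The value, gradient and Hessian of $\Gamma_j$ have norms $O(1)$, $O(W^{-1/2})$ and $O(W^{-1})$. For fixed $n$, one coefficient $|c_{n,i}|$ is at most $2W$ and the others equal $1$. So the sum multiplying $\Gamma_j$ has value, gradient and Hessian of norms $O(W^{3/2})$, $O(W)$ and $O(\sqrt W)$. Each product thus has Hessian $O(\sqrt W)$, and each block occurs in at most two products. Finally, $\chi'$ and $\chi''$ are bounded.

(b) Every term of every partial derivative of $H$ is nonpositive, and $\partial_{j,i}H=0$ when $z_{j,i}\ge1$. Together with boundedness of $\nabla H$, this proves the first claim. For the second, take the first $j$ with $a_j<3/4$. Then $\Gamma_j=1$, and more than $W/4$ entries of $z_j$ are below $3/4$. At each of them, $\partial_{j,i}H\le\chi'-\omega'\le-1$.

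(c) On $[-1/2,1/2]$ we have $\chi'=\theta'=0$ and $\omega'=1$. Also, $\Gamma_j>0$ requires $a_{j-1}>1/2$. ∎

For $W\ge2$ the oracle is exact. For $W=1$ we use the Bernoulli oracle of [11]. Each call draws a coin $\xi\in\{0,1\}$ with mean $p=144/(144+m)$. It multiplies by $\xi/p$ every partial derivative beyond the last index with $|z_j|>1/2$, or all of them if there is no such index. By (c), only the first of these derivatives can be nonzero, and its magnitude is at most one. The variance is at most $(1-p)/p$.

To hide the coordinates, let $Q\in\mathbb R^{d\times TW}$ have independent $\mathcal N(0,1/d)$ entries. Define
$$u=\frac{x}{\sqrt{\varrho^2+\|x\|^2}},\qquad z=\varrho Q^\top u,\qquad f_n(x)=H_n(z)+\frac{\sqrt W}4\sqrt{\varrho^2+\|x\|^2}.$$
With $\zeta=\sqrt{1-\|u\|^2}$ and $\Psi=\zeta(I-uu^\top)$,
$$\nabla f_n=\Psi Q\nabla H_n(z)+\tfrac{\sqrt W}4u.$$
The oracle for $f_n$ substitutes the oracle for $\nabla H_n$ in this formula.

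Let $\mathcal E$ be the event that all singular values of $Q$ lie in $[1/2,2]$. Its probability tends to one as $d\to\infty$. We have $\zeta^3I\preceq\Psi\preceq I$ and $\Psi u=\zeta^3u$. So on $\mathcal E$, whenever $a_T<3/4$, the average $f$ satisfies
$$\|\nabla f\|^2\ge\frac W{16}(\zeta^6+1-\zeta^2)+\frac{\sqrt W\zeta^3}{2\varrho}\langle z,\nabla H\rangle>\frac W{36}$$
for large $\varrho$, because $\zeta^6+1-\zeta^2\ge0.6$. The second derivative of $x\mapsto\varrho u$ is $O(1/\varrho)$, so $f_n$ is $5\ell\sqrt W$-smooth for large $\varrho$. Fix such a $\varrho$, which can be chosen independently of $d$. The gap of $f$ is at most $2WT$.

Finally, set
$$\mu=\frac{30\ell\varepsilon}L,\qquad F_n(w)=\frac{6\varepsilon\mu}{\sqrt W}f_n(w/\mu),\qquad T=\Big\lfloor\frac J{360\ell\sqrt W}\Big\rfloor.$$
On $\mathcal E$, the losses are $L$-smooth, the gap is at most $\Delta$, and the variance is at most $144\varepsilon^2(1-p)/p=\delta^2$. A successful output must have $a_T\ge3/4$.

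### D. What a Device Can Know

A *session* consists of the calls a device makes from one selection until its next selection, which *closes* the session. The *record* $\mathcal R_s$ consists of the classical calls made before round $s$ and all calls of sessions closed by round $s$, with their answers. A call *exposes* coordinate $(j,i)$ if that entry of its oracle output for $\nabla H_n$ is nonzero.

Attach the coins in advance to sessions and call numbers. Fix the coins, the shared randomness and, under sampling, the selections. Each call of a session opened in round $s$ is then determined by $\mathcal R_s$ and the earlier answers in that session. The output after $R$ rounds is determined by $\mathcal R_{R+1}$.

The records can be generated in the following *serial order*. In each round, first determine the selection. Next execute the overlapping calls of the sessions it closes. Then execute the new classical calls.

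**Lemma 4.** *For fixed $R$ and large $d$, with probability at least $7/8$, both $\mathcal E$ and the following property hold.*

*($*$) At every call of a session opened in round $s$, each coordinate not exposed in $\mathcal R_s$ or earlier in that session has $|z_{j,i}|\le1/2$. The same holds at the output with $\mathcal R_{R+1}$.*

*Proof.* Consider any serial procedure with at most $M$ query points, and write $y_t=\varrho u(x_t)$. After each query, reveal $Q^\top y_t$ and the exposed columns of $Q$. These determine the answer. Let $e_t$ be the Gram–Schmidt unit vector of $y_t$, or zero if $y_t$ lies in the previous span.

Given everything revealed before query $t$, the projections of the unexposed columns onto $\operatorname{span}(y_1,\dots,y_{t-1})^\perp$ are independent $\mathcal N(0,I/d)$ vectors in that subspace. This follows by induction. Query $t$ reveals their components along $e_t$, and these determine which columns are exposed. The remaining components of the other columns are not used.

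Hence the sum of $\langle Q_{j,i},e_t\rangle^2$, over all $t$ and all columns $Q_{j,i}$ unexposed before query $t$, has mean at most $MTW/d$. Except with probability $4\varrho^2MTW/d$, this sum is at most $1/(4\varrho^2)$. In that case $\|y_t\|\le\varrho$ gives $|\langle Q_{j,i},y_t\rangle|\le1/2$ for all such columns and all $t$.

For each pair $(s,n)$, apply this to the procedure that generates $\mathcal R_s$ and then runs the session opened by $n$ in round $s$, if any, as though it were never closed. The true session is a prefix of that run. Apply it also to the procedure that generates $\mathcal R_{R+1}$ and queries the output. There are at most $NR+1$ procedures, with lengths bounded independently of $d$. A union bound finishes the proof. ∎

We will use the following consequence. Suppose that, under $\mathcal E$ and ($*$), success forces an event of probability at most $1/8$. Then the success probability given $\mathcal E$ is at most $(1/8+1/8)/(7/8)<1/2$. Some fixed valid instance therefore defeats the protocol.

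### E. Proof of Theorem 2

**Step 1: the term $N/P$.** On $\mathbb R$, let $\varphi'(w)$ be $Lw$ clipped to $[-15\varepsilon,15\varepsilon]$. Choose a device $n^*$ and $\sigma\in\{1,2,3,4\}$ uniformly. Give $n^*$ the loss $\varphi(w)-3\varepsilon\sigma Nw$, and give every other device the loss $\varphi$. The gap is at most $72\varepsilon^2/L\le\Delta$, and the four sets of $\varepsilon$-stationary points are disjoint.

Until $n^*$ is selected, the run coincides with the run for $\sigma=0$. The success probability is thus at most $RP/N+1/4$, which gives $R^*=\Omega(N/P)$.

**Step 2: the terms $J$ and $J\sqrt N/P$.** Let $W\ge2$ and assume ($*$). By Lemma 3(c), a session can newly expose only coordinates of its own class. Suppose that $(j+1,i)$ is first exposed, in serial order, by a session opened in round $s$. Then its device is in class $i$, and $\mathcal R_s$ exposes at least $\lfloor W/2\rfloor$ coordinates $(j,i')$ with $i'\ne i$. Success requires $\mathcal R_{R+1}$ to expose at least $3W/4$ coordinates of block $T$.

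For $W=2$, tracing back from block $T$ gives $T$ sessions with distinct opening rounds and alternating classes. Hence $R^*\ge T=\Omega(J)$.

For $W=N$, let $r_j$ be the first $r$ for which $\mathcal R_r$ exposes $\lfloor N/2\rfloor$ coordinates of block $j$. At least $\lfloor N/2\rfloor$ devices must be selected in rounds $r_j,\dots,r_{j+1}-1$. So success requires $(T-1)\lfloor N/2\rfloor$ selections, while the expected number is at most $RP$. If $T\ge2$, Markov's inequality gives $R^*=\Omega(J\sqrt N/P)$. If $T<2$, then $J=O(\sqrt N)$ and Step 1 gives the same bound.

**Step 3: the term $JB(m)$.** Take $W=1$, with $J_0$ large enough that $T\ge8$. Put $h=B(m)/28800$. By Step 2 we may assume $h\ge\max\{1,\sqrt N/P\}$. Then $C(h)\le m/28800$, so $pC(h)\le1/200$. We show that $R\le Th/4$ rounds do not suffice.

Let $Y_r$ be the largest coordinate exposed in $\mathcal R_r$, or zero if there is none. Under ($*$), a call raises the largest coordinate known to its session by at most one, and only when its coin is $1$. If $Y_r>0$, the session that first exposes $Y_r$ was opened in a round $s<r$ with $Y_s<Y_r$. At least $Y_r-Y_s$ of its calls in $\mathcal R_r$ have coin $1$.

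Iterating, success forces a *chain* of sessions opened in rounds $s_1<\dots<s_l<s_{l+1}=R+1$ such that
$$X_i\ge1\ \text{ for all } i,\qquad \sum_iX_i\ge T.$$
Here $X_i$ counts the calls of session $i$ that lie in $\mathcal R_{s_{i+1}}$ and have coin $1$.

*Case $h>N/P$.* The expected total number of calls is at most $R(PK+\min\{PU,NS\})=RC(h)/h$. Each call has a fresh coin, so the expected number of ones is at most $T/800$. The required chain has probability at most $1/800$.

*Case $h\le N/P$.* Since $3^X-1\ge2^X$ for integers $X\ge1$, the required chain has probability at most
$$2^{-T}\,\mathbb E\sum_{\text{chains}}\prod_i(3^{X_i}-1),\tag{6}$$
where the sum is over all sequences of sessions with increasing opening rounds. Let $g_i=s_{i+1}-s_i$ and $V_g=\min\{U,gS\}$. If $X$ counts the ones among $k$ coins, then $\mathbb E[3^X-1]\le2pke^{2pk}$. Define
$$\kappa_g=2pP(K+\pi_gV_g)\,e^{2p(K+V_g)},\qquad
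\pi_g=\begin{cases}1&\text{scheduled},\\(gP+1)/N&\text{sampled}.\end{cases}$$
We claim that the chains with given opening rounds contribute at most $\prod_i\kappa_{g_i}$ to the expectation in (6).

Under scheduling, index the coins by round and by one of $P$ slots. Bound $X_i$ by the number of ones among the first $K+V_{g_i}$ coins of its slot. These bounds are independent, whatever the selection rule. Summing over slots proves the claim.

Under sampling, index the coins by round and device. Fix the devices $n_1,\dots,n_l$ and let $n_{l+1}$ be a dummy. Condition on the selections. Session $i$ has at most $K+I_iV_{g_i}$ calls in $\mathcal R_{s_{i+1}}$, where the indicator $I_i$ that it has closed satisfies
$$I_i\le\mathbf 1\{n_i=n_{i+1}\}+\mathbf 1\{n_i\ne n_{i+1}\}\sum_{s_i<s\le s_{i+1}}\mathbf 1\{n_i\text{ is selected in round }s\}.$$
Averaging over its coins bounds its factor by $2p(K+I_iV_{g_i})e^{2p(K+V_{g_i})}$. The selection indicators in these bounds, together with those that open the sessions, concern distinct device–round pairs. They are therefore independent, each with mean $P/N$. Summing successively over $n_1,\dots,n_l$ proves the claim.

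The assumption on $h$ gives $Ph\ge Ph\pi(h)\ge1$. Hence $2p(K+V_h)\le2pC(h)\le1/100$. With $x=g/h$, we have $V_g\le(1+x)V_h$ and $\pi_g\le(1+x)\pi(h)$. It follows that
$$\kappa_ge^{-x}\le\frac{(1+x)^2e^{(1+x)/100-x}}{100h}\le\frac{4e^{-x/2}}{100h},
\qquad\text{so}\qquad\sum_{g\ge1}\kappa_ge^{-g/h}<\frac12.$$
Since $\sum_ig_i\le R$, expression (6) is at most
$$2^{-T}e^{R/h}\sum_{l\ge1}2^{-l}\le(e^{1/4}/2)^T<1/8.$$

In both cases $R^*>Th/4=\Omega(JB(m))$. ∎

### F. Proof of Theorem 3

**Upper bound.** Under sampling, divide the devices into buckets according to $\lfloor\log_2(1/q_n)\rfloor$. Under scheduling, use one bucket. Sort each bucket by increasing speed and form groups of ranks $[k,2k)$ for $k=1,2,4,\dots$. Merge an incomplete last group into its predecessor. There are at most $\Lambda$ groups.

Consider a group $\mathcal G$ starting at rank $k$, and let $A$ be the $k$ slowest devices of its bucket. Then $k\le|\mathcal G|\le3k$, and every speed in $\mathcal G$ is at least $S_A$. Under sampling, every probability in $\mathcal G$ is at least $P_A/(2k)$, and the server can reduce it to that value by ignoring selections at random. In both models, $\mathcal G$ can thus act as a symmetric system with participation parameter at least $P_A/2$ and capacity at least $C_A/4$.

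Let $c_1$ be a large constant. Set
$$\gamma=\frac1{c_1\Lambda L},\qquad T=\lceil4c_1\Lambda J\rceil,$$
and for this group set $M=\lceil N/k\rceil$ and $b=c_1\Lambda^2B_A$. Run its tracker on its average loss at $w_0,w_M,w_{2M},\dots$. The groups are polled one after another. Let $v_t$ be the sum of their latest estimates with weights $|\mathcal G|/N$, and put $w_{t+1}=w_t-\gamma v_t$.

Write $Z=\gamma^2\sum_{t<T}\mathbb E\|v_t\|^2$. By Cauchy–Schwarz,
$$\sum_i\mathbb E\|w_{iM}-w_{(i-1)M}\|^2\le MZ,\qquad
\sum_{t<T}\mathbb E\|w_t-w_{M\lfloor t/M\rfloor}\|^2\le M^2Z.$$
Each estimate is used at most $\min\{M,T\}$ times. Also $\min\{M,T\}\lceil T/M\rceil\le2T$ and $|\mathcal G|/N\le6/M$. By Lemma 2 and smoothness, the weighted errors of this group have total second moment
$$O\Big(L^2Z+\frac{T(k/N)^2\delta^2}{C_A(b)}\Big)=O\Big(L^2Z+\frac{T\varepsilon^2}{c_1\Lambda^2}\Big).$$
Summing the errors of all groups costs a factor of at most $\Lambda^2$. For large $c_1$, inequality (5) gives an average squared gradient of at most $\varepsilon^2$ in expectation.

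The expected cost of one group is $O\big(\lambda D+\lceil T/M\rceil(b+\lambda^{3/2}\sqrt k/P_A)\big)=O(\Lambda^3\Phi)$. Sum over groups, replace $\varepsilon$ by $\varepsilon/2$, and truncate as in Section IV-A.

**Lower bound.** Step 1 of the proof of Theorem 2 gives $\Omega(D)$. Under sampling, take $n^*$ to be the device with the smallest $q_n$.

Fix $A$ with $|A|=k$, and give all other devices zero loss. A protocol for the full system can be simulated on the symmetric system $(k,P_A,S_A)$. The server simulates the other devices and, under sampling, ignores surplus selections at random. The simulated problem has gap $\Delta N/k$ and accuracy $\varepsilon N/k$, so its parameters are $kJ/N$ and $m_A$. If $k\ge2$ and $kJ/N\ge J_0$, Theorem 2 gives the term of $\Phi$ for $A$. In particular, the set of all devices gives $\Omega(J)$.

Next let $A=\{n\}$ and $J/N\ge J_0$. Step 3 also applies to one device, so it suffices to prove $\Omega(J/(NP_A))$. Under scheduling this follows from $\Omega(J)$. Under sampling, put the rescaled $W=2$ instance on $n$ and one other device. Lemma 4 and the alternation in Step 2 do not use symmetry. They force $\Omega(J/N)$ selections of $n$, and Markov's inequality gives $R^*=\Omega(J/(Nq_n))$.

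Finally let $kJ/N<J_0$. Since $\sqrt k/P_A\le D$, it remains to show that $1\le R<B_A/10^4$ rounds do not suffice. Use the losses
$$F_n(w)=\varphi(w)-3\varepsilon\sigma(N/k)\,w\,\mathbf 1\{n\in A\}$$
with Gaussian noise of variance $\delta^2$.

The expected number of calls from $A$ in $\mathcal R_{R+1}$ is at most $C_A(R)$. Indeed, $A$ opens at most $RP_A$ sessions in expectation. If $R\le k/P_A$, each contributes at most $K$ calls, plus at most $\min\{U,RS_A\}$ if it closes. Under sampling it closes with probability at most $RP_A/k$. If $R>k/P_A$, count all calls as in Step 3.

By the chain rule along the serial order, the KL divergence from the record for $\sigma=0$ to the record for any $\sigma\in\{1,2,3,4\}$ is at most $72C_A(R)/m_A\le0.0072$. Pinsker's inequality bounds the average success probability by $1/4+0.06<1/2$. ∎

## Appendix C. Related Work

**FL with participant selection.** SCAFFOLD [3] and SCAFFOLD-M [4] handle arbitrary data under uniform sampling. FedStale [14] and FedSUM [15] treat unequal and arbitrary participation. In these methods only selected devices compute. Peng, Tang and Jia [13] prove the $\Omega(N+\sqrt NJ)$ query lower bound for individually smooth finite sums, using smooth gates and information spread over components. Step 2 of our lower bound is its analogue for selections that allow many calls.

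**FL with overlapping computation and communication.** DGA [2], FedEx [1] and LOSCAR-SGD [5] analyze specific overlapped update rules. QuAFL [6] and FAVANO [7] already let unselected devices perform a capped number of local steps, and give upper bounds under gradient dissimilarity assumptions. The closest time-complexity result is by Tyurin and Richtárik [8]. For identical data on a line graph they find a square-root regime like that of $B_{\rm sched}$, tight up to a logarithm for zero-respecting methods. To our knowledge, the optimal dependence on the ceiling, the cube-root law under sampling and the separation between the two selection models are new.

**Proof techniques.** Nested gradient corrections are due to [9]. Zero-chains, random embeddings, soft projection and the Bernoulli oracle come from [12] and [11]. Splitting a chain between machines is due to [16], and restricting each query to the information in its past follows [17].
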